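# SHARP FINITE-ROUND RECONSTRUCTION FOR ADAPTIVE GAUSSIAN-PROCESS SAMPLING OF LONG VIDEOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active frame selection reconstructs a utility curve from noisy scores whose locations depend on earlier scores. We determine the cost of this dependence for Gaussian process regression (GPR) with the RBF kernel on $[0,1]^d$. With $n$ observations and length scale $\ell$, the noise error is at most the posterior standard deviation times a multiplier of order

$$\left(\frac{(\log n)^{d+1}}{\log^{d}(e+\ell^{2}\log n)}\right)^{1/2}.$$

We prove a matching lower bound for all estimators, uniformly over $0<\ell\le\log n$. On a video timeline the multiplier is $O(\log n)$ however long the video is, whereas the standard information-gain multiplier can be polynomial in $n$. For fixed $\ell$, the information-gain order cannot be improved, which answers the squared-exponential case of a question of Hu & Simchi-Levi (2026). These results strengthen the finite-round reconstruction and distribution-stability theorem for QSTAR.

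## 1 INTRODUCTION

Long-video systems can score only a small fraction of the available frames. QSTAR (Anonymous, 2027) extends these scores to the whole timeline by GPR and uses the fitted curve to choose further frames. Its main guarantee, Theorem A.2, bounds each cached residual separately. Its noise term is therefore at least of order $\sigma\sqrt{\log F}$, for $F$ frames and noise level $\sigma$, once the timeline is well covered and some frame has been scored only once.

Self-normalized inequalities do capture cancellation between residuals. However, they multiply the posterior standard deviation by the square root of a log-determinant taken over the whole video. In a long video the normalized length scale is small, and this log-determinant is large. This leads to the question of *how large the multiplier must be, as a function of both the sample size and the length scale.*

We give three results. First, we bound the multiplier by the information gain of a single window of width $\ell\sqrt{\log n}$, simultaneously over all rounds, locations and data-dependent hyperparameters (Theorem 4.2). Second, we deduce reconstruction and distribution bounds whose first-visit noise contribution vanishes as the timeline is covered. The bound on successive KL divergence also gains a factor of order $F$. Third, we show that the multiplier has the optimal order in every dimension (Theorem 4.4).

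## 2 RELATED WORK

**Confidence bounds under adaptive sampling.** The standard multiplier is $(\log\det(\mathbf I+\mathbf K/\nu)+2\log(1/\delta))^{1/2}$ (Abbasi-Yadkori, 2013; Chowdhury & Gopalan, 2017; Whitehouse et al., 2023). Write $\gamma_n$ for the largest value of this log-determinant over $n$ inputs. For a fixed RBF kernel it has order $(\log n)^{d+1}/(\log\log n)^d$ (Iwazaki, 2026; Janz et al., 2026). For small $\ell$, well-separated inputs give $\gamma_n\gtrsim\min\{n,\ell^{-d}\}$. Janz et al. (2020) reduce the information gain by fitting separate models on cells, which changes both the estimator and its variance. Bogunovic & Krause (2021) and Maran & Szepesvári (2026) study how misspecification is amplified.

**Lower bounds for adaptive regression.** Vakili et al. (2021b) asked whether the factor $\sqrt{\gamma_n}$ is necessary. Following the examples of Lai & Wei (1982), Khamaru et al. (2021) and Lattimore (2023) obtained lower bounds for general linear designs. Closest to our work, Hu & Simchi-Levi (2026) prove necessity for the GPR mean when the kernel is a linear kernel plus a periodic Sobolev kernel. Their design steers the linear component, and they leave the RBF kernel open.

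**Locality and approximation.** We use the exponential conjugation of Combes & Thomas (1973), the feature truncation of Vakili et al. (2021a), and the entire-function description of the Gaussian RKHS (Steinwart et al., 2006). Our fill-distance estimate is a standard norming-set argument, as in Rieger & Zwicknagl (2010).

Our upper bound applies to the global GPR fit and uses cells only in the proof. Our lower bound borrows the idea of steering a design by a posterior mean from the linear constructions above. We realize it with the RBF kernel alone, by running many root searches of Robbins & Monro (1951) type.

## 3 METHODOLOGY

**Observation model.** We work in the model of Anonymous (2027), extended to $d$ dimensions. Frames have positions $t_1,\dots,t_F\in[0,1]^d$ and utilities $s_j^\star\ge\underline s>0$. A video has $d=1$. Put $S^\star=\sum_js_j^\star$ and $\pi_j^\star=s_j^\star/S^\star$.

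Each round scores $K$ distinct frames. A score equals the frame's utility plus a bias plus a residual $\xi$. The frame is determined by the history before $\xi$ is drawn, and $\mathbb E[e^{\lambda\xi}\mid\text{history}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Let $B_r$ be the largest absolute average bias of a frame observed by round $r$.

For $\theta=(\alpha,\ell,\nu)\in(0,\infty)^3$, let $k(t,t')=\alpha^2e^{-|t-t'|^2/(2\ell^2)}$. Let $\|\cdot\|$ be the norm of its RKHS on $\mathbb R^d$. Assume that some $f_\theta$ satisfies $\|f_\theta\|\le R_\theta$ and $\max_j|s_j^\star-f_\theta(t_j)|\le\zeta_\theta$.

**GPR estimators.** At round $r$, form a list of inputs $x_1,\dots,x_n$ with residuals $\xi_1,\dots,\xi_n$ in one of two ways.

- The *cached fit* lists each observed frame once, with its first residual. This gives the estimator of Theorem A.2.
- The *pooled fit* lists every observation. This gives the ordinary GPR posterior mean.

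The two fits coincide when no frame is revisited. With $\mathbf K=(k(x_i,x_{i'}))$ and $\mathbf k(t)=(k(x_i,t))$, define

$$\mathbf w(t)=(\mathbf K+\nu\mathbf I)^{-1}\mathbf k(t),\qquad P(t)^2=\alpha^2-\mathbf k(t)^\top\mathbf w(t),\qquad \Lambda(t)=\|\mathbf w(t)\|_1 .$$

Let $N_i$ and $\overline Y_i$ be the visit count and mean score of the frame at $x_i$. The reconstruction and sampling distribution are

$$g_{r,j}=\sum_iw_i(t_j)\overline Y_i,\qquad \widetilde g_{r,j}=\max\{g_{r,j},\underline s\},\qquad Z_r=\sum_j\widetilde g_{r,j},\qquad p_{r,j}=\widetilde g_{r,j}/Z_r .$$

**Local complexity.** Set

$$M=\log\left(e+n+\frac{n\alpha^2}{\nu}\right),\qquad \Gamma=M\left\lceil\frac{M}{\log(e+M\ell^2)}\right\rceil^d. \tag{1}$$

Positive constants $c,C$ depend only on $d$ and may change between occurrences.

## 4 THEORETICAL ANALYSIS

Fix $t$ and let $\psi=k(\cdot,t)-\sum_iw_i(t)k(\cdot,x_i)$. The definitions give

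$$\psi(x_i)=\nu w_i,\qquad \psi(t)=P^2,\qquad \|\psi\|^2+\nu\|\mathbf w\|_2^2=P^2 . \tag{2}$$

Every $g$ in the RKHS satisfies $g(t)=\langle g,\psi\rangle+\sum_iw_ig(x_i)$. Cauchy–Schwarz, with equality for multiples of $\psi$, yields

$$\frac{P(t)}{\sqrt\nu}=\max\Big\{|g(t)|:\ \nu\|g\|^2+\sum_ig(x_i)^2\le1\Big\}. \tag{3}$$

Replacing $(\alpha,\nu)$ by $(1,\nu/\alpha^2)$ preserves $\mathbf w$, $M$ and $P/\sqrt\nu$. We use this normalization when estimating those quantities.

### 4.1 Upper Bound

**Proposition 4.1 (Localization relative to the posterior variance).** *For every list of inputs and every $t$,*

$$\sum_i\exp\left(\frac{|x_i-t|_\infty}{\ell\sqrt M}\right)w_i(t)^2\le\frac{4d\,P(t)^2}{\nu}. \tag{4}$$

*Proof.* Take $\alpha=\ell=1$ and $t=0$. Fix a vector $\chi$ with $|\chi|=1/(2\sqrt M)$, and put

$$\mu=\delta_0-\sum_iw_i\delta_{x_i},\qquad d\mu_\chi(y)=e^{\chi\cdot y}d\mu(y),\qquad W=\sum_ie^{2\chi\cdot x_i}w_i^2 .$$

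By (2), and then by symmetrizing in $y$ and $z$,

$$P^2-\nu W=\int e^{2\chi\cdot y}\psi(y)\,d\mu(y)=\iint\cosh(\chi\cdot(y-z))\,e^{-|y-z|^2/2}\,d\mu_\chi(y)\,d\mu_\chi(z).$$

For $\omega\sim\mathcal N(0,\mathbf I_d)$, we have $\cosh(\chi\cdot y)e^{-|y|^2/2}=e^{|\chi|^2/2}\,\mathbb E[\cos(\chi\cdot\omega)e^{\mathrm i\omega\cdot y}]$. Hence

$$P^2-\nu W=e^{|\chi|^2/2}\,\mathbb E\big[\cos(\chi\cdot\omega)\,|\widehat{\mu_\chi}(\omega)|^2\big].$$

The cosine is negative with probability at most $\Pr(|\chi\cdot\omega|>\pi/2)\le e^{-\pi^2M/2}$.

Testing (3) with a multiple of $k(\cdot,0)$ gives $P^2\ge\nu/(n+\nu)$. By Cauchy–Schwarz,

$$|\widehat{\mu_\chi}|^2\le(1+\sqrt{nW})^2\le(P^{-2}+n/\nu)(P^2+\nu W)\le2e^M(P^2+\nu W).$$

Since $M\ge1$, we have $2e^{1/8}e^{-(\pi^2/2-1)M}<1/3$. Thus $P^2-\nu W\ge-(P^2+\nu W)/3$, so $\nu W\le2P^2$. Summing over the $2d$ signed coordinate directions of $\chi$ proves (4). □

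We use two known concentration results.

*Self-normalized inequality* (Abbasi-Yadkori, 2013; Whitehouse et al., 2023). Let $\varphi_i$ be predictable vectors in a separable Hilbert space, and let $\mathbf G_n$ be the Gram matrix of the first $n$. Fix $\lambda>0$. With probability at least $1-\delta'$, for all $n$ and all $g$,

$$\Big|\sum_{i\le n}\langle g,\varphi_i\rangle\xi_i\Big|^2\le\sigma^2\Big[\log\det\Big(\mathbf I+\frac{\mathbf G_n}{\lambda}\Big)+2\log\frac1{\delta'}\Big]\Big[\lambda\|g\|^2+\sum_{i\le n}\langle g,\varphi_i\rangle^2\Big]. \tag{5}$$

*Per-frame inequality* (Anonymous, 2027, Eq. (35)). With probability at least $1-\delta/2$, for every frame and every visit count $N$ that it reaches, its mean residual has absolute value at most

$$e_N=\sigma\sqrt{\frac2N\log\frac{2\pi^2FN^2}{3\delta}}.$$

Put $V(t)=0$ for the pooled fit. For the cached fit, put $V(t)=\sum_{i:N_i\ge2}|w_i(t)|(e_1+e_{N_i})$. This sum involves only revisited frames, and Appendix A shows that it cannot be omitted.

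**Theorem 4.2 (Sharp finite-round reconstruction and distribution stability).** *Fix $0<\delta<1$ and either fit. For a sufficiently large constant $C_d$, let*

$$\beta=C_d\left[\Gamma+\log\frac{2+|\log\ell|}{\delta}\right]^{1/2}.$$

*If $\ell$ is fixed in advance, $|\log\ell|$ may be omitted. On an event of probability at least $1-\delta$, for all rounds, all $\theta\in(0,\infty)^3$ and all $t\in[0,1]^d$,*

$$\Big|\sum_iw_i(t)\xi_i\Big|\le\frac{\sigma\beta}{\sqrt\nu}\,P(t). \tag{6}$$

*On the same event, for any data-dependent choice of $\theta$ in each round,*

$$|g_{r,j}-s_j^\star|\le a_{r,j}:=\Big(R_\theta+\frac{\sigma\beta}{\sqrt\nu}\Big)P(t_j)+\zeta_\theta+\Lambda(t_j)(\zeta_\theta+B_r)+V(t_j), \tag{7}$$

$$\mathrm{TV}(\mathbf p_r,\boldsymbol\pi^\star)\le\frac1{S^\star}\sum_ja_{r,j}, \tag{8}$$

$$D_{\mathrm{KL}}(\mathbf p_r\|\mathbf p_{r-1})\le\frac1{Z_r}\sum_j\frac{(a_{r,j}+a_{r-1,j})^2}{\widetilde g_{r-1,j}}\qquad(r\ge2). \tag{9}$$

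*For every list of inputs,*

$$\Lambda(t)^2\le\frac{4d\,P(t)^2}{\nu}\sum_ie^{-|x_i-t|_\infty/(\ell\sqrt M)}. \tag{10}$$

*Finally, suppose $d=1$ and $\ell\le1$, and let $h=\max_{t\in[0,1]}\min_i|t-x_i|$. If $\log(\ell/h)\ge15$, then*

$$P(t)\le\big(10\sqrt\nu\,\lceil\log(\ell/h)\rceil+2\alpha\big)\sqrt{h/\ell}. \tag{11}$$

*Proof.* **The event.** Consider integers $\iota\in\mathbb Z$, $\overline M\ge1$, $q\ge0$ and $v\ge1$. Tile space by half-open cubes of side $2^\iota\sqrt{\overline M}$, and number the tiles in order of first visit.

Let $k_\iota$ be the unit-amplitude RBF kernel with length scale $2^\iota$. Assign to an observation at $x$ the vector $k_\iota(\cdot,x)$ if the fit lists it and $x$ lies in the $v$th tile. Otherwise assign zero. These vectors are predictable. Apply (5) with

$$\lambda=e^{-\overline M-q},\qquad \delta'=\frac{\delta}{25\,[(1+|\iota|)\,\overline M\,(1+q)\,v]^2}.$$

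The failure probabilities sum to less than $\delta/2$. Intersect all these events with the per-frame event. If $\ell$ is fixed, only one $\iota$ is needed and the factor $1+|\iota|$ can be dropped.

Now fix a round, $\theta$ and $t$, and normalize $\alpha=1$. Choose $2^\iota\le\ell<2^{\iota+1}$ and $\overline M=\lceil M\rceil$. For each visited tile $Q$, use

$$q=\big\lfloor\operatorname{dist}_\infty(t,Q)/(\ell\sqrt M)\big\rfloor .$$

At most $C(q+1)^d$ tiles share a value of $q$. Every visited tile has $v\le n\le e^M$.

**Information gain of one tile.** Measure length in units of $2^\iota$, with the origin at an input in $Q$. Put $u=\max\{1,M\ell^2\}$. Each input $y$ in $Q$ satisfies

$$|y|^2\le d\min\{\overline M,4/\ell^2\}\le4dM/u .$$

The kernel has features $e^{-|y|^2/2}y^\kappa/\sqrt{\kappa!}$, indexed by $\kappa\in\mathbb N_0^d$. At most $D^d$ of them have total degree below $D$. The squares of the others sum to the Poisson tail

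$$e^{-|y|^2}\sum_{j\ge D}\frac{|y|^{2j}}{j!}\le\frac{|y|^{2D}}{D!}\le\Big(\frac{e|y|^2}{D}\Big)^D .$$

Take $D=(q+1)\lceil C_1M/\log(e+u)\rceil$, where $C_1=C_1(d)\ge8$ is large enough that $e|y|^2/D\le(e+u)^{-1/2}$. The tail is then at most $e^{-4M(q+1)}$, while $n/\lambda\le e^{3M(q+1)}$.

The tile's Gram matrix is therefore a sum of two positive semidefinite matrices. The first has rank at most $D^d$ and trace at most $n$. The second has trace at most $\lambda$. Consequently,

$$\log\det(\mathbf I+\mathbf G/\lambda)\le D^d\log(1+n/\lambda)+1\le C(q+1)^{d+1}\Gamma .$$

The first bracket in (5) is thus at most $C(q+1)^{d+1}\Gamma'$, where $\Gamma'=\Gamma+\log((2+|\log\ell|)/\delta)$.

**Summation over tiles.** The spectral density of $k$ is at most $2^d$ times that of $k_\iota$. Hence $\|\psi\|_{k_\iota}^2\le2^d\|\psi\|^2\le2^dP^2$. Also $\lambda\le\nu e^{-q}$. By (2) and (4),

$$\lambda\|\psi\|_{k_\iota}^2+\sum_{x_i\in Q}\psi(x_i)^2\le(2^d+4d)\,\nu e^{-q}P^2 .$$

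Inequality (5) holds for all functions at once, so it applies to the random function $\psi$. Since $w_i=\psi(x_i)/\nu$, summing over tiles gives

$$\Big|\sum_iw_i\xi_i\Big|\le\frac{C\sigma P\sqrt{\Gamma'}}{\sqrt\nu}\sum_{q\ge0}(q+1)^{d+(d+1)/2}e^{-q/2}.$$

The series converges, which proves (6).

**Reconstruction error.** The error from $f_\theta$ is $|\langle f_\theta,\psi\rangle|\le R_\theta P$. Misspecification contributes at most $(1+\Lambda)\zeta_\theta$, and bias contributes at most $\Lambda B_r$.

The remaining term is $\sum_iw_i\overline\xi_i$, where $\overline\xi_i$ is the mean residual at $x_i$. In the pooled fit, repeated inputs have equal weights by (2), so this term equals $\sum_iw_i\xi_i$. In the cached fit, the two sums differ only at revisited frames, and by at most $V$. This proves (7).

**Distribution error.** Flooring cannot increase the distance to $s_j^\star$, so $|\widetilde g_{r,j}-s_j^\star|\le a_{r,j}$. As in Theorem A.1 of Anonymous (2027),

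$$\|\mathbf p_r-\boldsymbol\pi^\star\|_1\le\frac{|Z_r-S^\star|+\sum_ja_{r,j}}{S^\star}\le\frac{2\sum_ja_{r,j}}{S^\star},$$

which gives (8).

Next, $\Phi(x,y)=x\log(x/y)-x+y$ satisfies $0\le\Phi(x,y)\le(x-y)^2/y$ for $x,y>0$. Inequality (9) follows from the identity

$$Z_r\,D_{\mathrm{KL}}(\mathbf p_r\|\mathbf p_{r-1})=\sum_j\Phi(\widetilde g_{r,j},\widetilde g_{r-1,j})-\Phi(Z_r,Z_{r-1}).$$

**Weights and power function.** Inequality (10) follows from (4) by Cauchy–Schwarz.

For (11), rescale to $\alpha=\ell=1$ and put $m=\lceil\log(1/h)\rceil\ge15$. Choose a unit interval in the domain that contains $t$. Let $g$ be feasible in (3), and let $\phi$ be its Taylor polynomial of degree $m-1$ at $t$. Since $|g^{(m)}|\le\sqrt{(2m-1)!!}\,\|g\|$, on this interval

$$|g-\phi|\le\sqrt{2^m/m!}\,\|g\|\le e^{-m/2}\nu^{-1/2}\le\sqrt{h/\nu}.$$

Markov's polynomial inequality gives $\|\phi'\|_\infty\le2m^2\|\phi\|_\infty$. Therefore $|\phi|\ge\|\phi\|_\infty/2$ on a subinterval of length $1/(4m^2)$.

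This subinterval contains at least $\lfloor1/(12m^2h)\rfloor\ge1/(24m^2h)$ inputs. At one of them, $|g|\le5m\sqrt h$. Thus $|g(t)|\le\|\phi\|_\infty\le10m\sqrt h+2\sqrt{h/\nu}$, and (3) gives (11). □

**Remark on the improvement.** Take $d=1$, fixed $\alpha,\nu,\sigma,\delta$, a prescribed $\ell\le1$, and $\zeta_\theta=B_r=V=0$. Then (7) and (11) give

$$\max_j|g_{r,j}-s_j^\star|=O\big((R_\theta+\log n)\sqrt{h/\ell}\,\log(\ell/h)\big).$$

The radius in Theorem A.2 is at least $\Lambda\sigma\sqrt{2\log(F/\delta)}$ if any frame has exactly one visit. Applying the identity before (3) to $k(\cdot,t)$ shows that $\Lambda\ge1-P/\alpha$, so that radius does not vanish with $h$.

For $\ell=n^{-a}$ with $0<a\le1$, the worst-case self-normalized multiplier is at least of order $n^{a/2}$, while ours is $O(\log n)$. Even with identical radii, (9) improves Eq. (32) of Anonymous (2027) by a factor of at least $4FZ_rZ_{r-1}/(S^\star)^2$. This is about $4F$ when the reconstructions are accurate.

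### 4.2 Lower Bound

The hard instance uses a function that crosses zero at many points but has small RKHS norm. To construct it, take $\alpha=\ell=1$, an integer $m\ge2$ and $0<\rho\le\sqrt m/32$. Set

$$\mathcal Z=\{0,\rho/m,\dots,\rho\}^d,\qquad \mathcal I=\{z\in\mathcal Z:z_1>0\},\qquad J=|\mathcal I|=m(m+1)^{d-1}.$$

Consider the functionals $g\mapsto g(z)$ for $z\in\mathcal Z$ and $g\mapsto\partial_1g(z)$ for $z\in\mathcal I$. Let $u_z$ and $v_z$ be their dual basis in the span of their representers. The orthogonal projection onto this span is

$$\Pi g=\sum_{z\in\mathcal Z}g(z)u_z+\sum_{z\in\mathcal I}\partial_1g(z)v_z . \tag{12}$$

**Proposition 4.3 (Nearly parallel dual functions).** *Every dual function has norm between $1$ and $U:=(\sqrt m/\rho)^{Cm}$. Moreover, with $\bar u_0=u_0/\|u_0\|$ and suitable signs in $\bar v_z=\pm v_z/\|v_z\|$,*

$$\|\bar v_z-\bar u_0\|\le C\rho/\sqrt m\qquad(z\in\mathcal I). \tag{13}$$

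*Proof.* The space and the dual functions are tensor products. Norms multiply, and the distance between two products of unit vectors is at most the sum of the distances between their factors.

It therefore suffices to work in one dimension, where $0$ is a simple node and the other nodes are either all simple or all double. For (13), we compare $u_0$ with the dual function of the highest-order functional at a node $z\ne0$.

Write $g(x)=e^{-x^2/2}\phi(x)$ and $\|\phi\|:=\|g\|$. The function $\phi(y)=\sum_j\phi_jy^j$ is entire, and (Steinwart et al., 2006)

$$\|\phi\|^2=\sum_jj!\,\phi_j^2=\frac1\pi\int_{\mathbb C}|\phi(y)|^2e^{-|y|^2}\,d^2y,\qquad |\phi(y)|\le e^{|y|^2/2}\|\phi\|.$$

**Norms.** Each functional has norm one, which gives the lower bound. Each dual function is the minimum-norm solution of its interpolation conditions, so any solution gives an upper bound.

Let $L_z$ be the degree-$m$ Lagrange polynomial at $z$. Its denominator has absolute value at least $(\rho/(2e))^m$, and $|L_z'(z)|\le m^2/\rho$. One solution $\phi$ is a combination of

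$$(x-z)L_z^2\qquad\text{and}\qquad\big(1-2L_z'(z)(x-z)\big)L_z^2,$$

with coefficients bounded by $(1+\rho)e^{\rho^2/2}$. A monic polynomial of degree $j\le2m+1$ with zeros in $[0,\rho]$ has norm at most $(\rho+\sqrt j)^j\le(2\sqrt m)^j$. Since $\sqrt m/\rho\ge32$, these estimates give the bound $U$.

**Angles.** Let $\phi^0$ correspond to $u_0$, and put $\phi=\phi^0/(y-z)$. This entire function has at least $j=m-1$ zeros in $[0,\rho]$, and $\rho\le\sqrt j/16$. Divide out $j$ of these zeros and apply the maximum principle on $|y|=\sqrt j$. For $|y|\le\sqrt j/8$, this gives

$$|\phi(y)|\le e^{j/2}\Big(\frac{3/16}{15/16}\Big)^j\|\phi\|\le\frac{\|\phi\|}{3}.$$

That disc carries at most one ninth of the integral defining $\|\phi\|^2$. Outside it, $|y-z|\ge\sqrt j/16$. Therefore $\|\phi\|\le C\|\phi^0\|/\sqrt m$.

The function corresponding to $y\phi=\phi^0+z\phi$ is thus within $C\rho\|u_0\|/\sqrt m$ of $u_0$. All the functionals annihilate it, except possibly the highest-order one at $z$. Its projection is hence a multiple of the associated dual function. Projection fixes $u_0$ and does not increase distances, so normalizing proves (13). □

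**Theorem 4.4 (Matching lower bound for all estimators).** *Fix $d,\sigma,\nu$ and $\alpha=1$. There exist $c_d>0$ and $n_0(d,\sigma,\nu)$ with the following property. Let $n\ge n_0$, $0<\ell\le\log n$, $(\log n)^{-d-1}\le\varepsilon\le1$ and $t\in[0,1]^d$. Put*

$$H=\log(e+\ell^2\log n+\varepsilon^{-2}),\qquad A^2=\frac{\sigma^2}{\nu}\,\frac{(\log n)^{d+1}}{H^d}.$$

*There is a sequential rule that makes at most $n$ observations $Y_i=f(x_i)+\xi_i$ in $[0,1]^d$, with independent $\mathcal N(0,\sigma^2)$ residuals, such that every estimator $\widehat T$ satisfies*

$$\Pr\nolimits_f\big(|\widehat T-f(t)|\ge c_dA\,P(t)\big)\ge\frac25 \tag{14}$$

*for some $f$ with $\|f\|\le\varepsilon A$.*

*Proof.* **Parameters.** After translation, reflection and scaling, $t=0$, the length scale is one, and the domain contains $[0,1/(2\ell)]^d$. All limits below are uniform in $\ell$ and $\varepsilon$. Set

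$$m=\Big\lfloor\frac{c_1\log n}{H}\Big\rfloor,\qquad \rho=\min\Big\{c_2\varepsilon\sqrt m,\frac1{4\ell}\Big\},\qquad N=\Big\lfloor\frac{n}{(m+1)^d}\Big\rfloor,\qquad N_0=n^{2/3}.$$

Choose $c_2\le1/32$ so that the right side of (13) is at most $\varepsilon$. For $c_1\le1$ we then have $\log(\sqrt m/\rho)\le CH$. A sufficiently small $c_1=c_1(d)$ therefore ensures $U\le n^{0.01}$.

Because $H=O(\log\log n)$, we have $m\to\infty$, $N=n^{1-o(1)}$ and $\rho/m\ge n^{-o(1)}$. Moreover,

$$A^2\le C\sigma^2J\log n/\nu . \tag{15}$$

Define

$$f_1=\frac A2\Big(\bar u_0-\frac1J\sum_{z\in\mathcal I}\bar v_z\Big).$$

Then $\|f_1\|\le\varepsilon A/2$ and $f_1(0)=A/(2\|u_0\|)$, and $f_1$ vanishes on $\mathcal Z\setminus\{0\}$. For $z\in\mathcal I$, its slope $\kappa_z=\partial_1f_1(z)$ satisfies

$$|\kappa_z|=\frac{A}{2J\|v_z\|}\ge n^{-0.02}.$$

**Sampling rule.** For each $z\in\mathcal I$, make $N$ observations according to

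$$x_{z,s}=z+\frac{\eta_{z,s}}{\kappa_z}\mathbf e_1,\qquad \eta_{z,1}=0,\qquad \eta_{z,s+1}=\eta_{z,s}-\frac{Y_{z,s}}{N_0+s}. \tag{16}$$

Observe every other nonzero node $N$ times at the node itself. For now, allow queries anywhere in $\mathbb R^d$.

**The design under $f=0$.** Write $\mathbb P_0$ for the law of the data when $f=0$. Let $\bar\eta_z$ be the mean of $\eta_{z,1},\dots,\eta_{z,N}$, and put $T_z=\sum_{s\le N}(\eta_{z,s}-\bar\eta_z)^2$. We claim that

$$\mathcal G=\Big\{\max_{z,s}|\eta_{z,s}|\le n^{-0.32},\quad \min_zT_z\ge c\sigma^2\log n\Big\}$$

has probability $1-o(1)$. The first condition holds with this probability because each $\eta_{z,s}$ is a centered Gaussian with variance at most $\sigma^2/N_0$.

For the second, take the dyadic blocks $(b,2b]$ with $N_0\le b\le N/2$. There are at least $\frac14\log_2n$ of them. The within-block sums of squared deviations are

$$Q_b=\frac1b\sum_{b<s<s'\le2b}(\eta_{z,s}-\eta_{z,s'})^2 .$$

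They depend on disjoint sets of residuals, so they are independent. Their sum is at most $T_z$, and

$$\mathbb EQ_b\ge\frac{\sigma^2}{9b^3}\sum_{b<s<s'\le2b}(s'-s)\ge\frac{\sigma^2}{72}.$$

A nonnegative quadratic form in centered Gaussians satisfies $\mathbb EQ_b^2\le3(\mathbb EQ_b)^2$. The Paley–Zygmund inequality gives $\Pr(Q_b\ge\sigma^2/144)\ge1/12$. By Hoeffding's inequality, $T_z\ge c\sigma^2\log n$ except with probability $n^{-c}$. A union bound over the $J=n^{o(1)}$ nodes proves the claim.

On $\mathcal G$, every displacement in (16) is at most $n^{-0.3}<\rho/m$, so all queries lie in the domain. Redirect any outside query to a fixed point of the domain. This leaves the law of the data restricted to $\mathcal G$ unchanged, for every $f$. Our conclusion uses only subsets of $\mathcal G$, so we may continue to analyze (16).

**Posterior variance.** Work on $\mathcal G$, and let $g$ be feasible in (3). Put $D_z=\partial_1g(z)/\kappa_z$. Since $|\partial_1^2g|\le\sqrt3\|g\|$, Taylor's theorem gives

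$$|g(x_{z,s})-g(z)-D_z\eta_{z,s}|\le\|g\|\,(\eta_{z,s}/\kappa_z)^2 . \tag{17}$$

The squares of these remainders sum to at most $n^{-0.2}/\nu\le1$. Therefore

$$\sum_{z\in\mathcal I}\big[N(g(z)+D_z\bar\eta_z)^2+D_z^2T_z\big]\le4 .$$

It follows that $\sum_zD_z^2\le C/(\sigma^2\log n)$ and that $|g(z)|\le n^{-0.3}$ on $\mathcal I$. The latter bound also holds at the other nonzero nodes, where $Ng(z)^2\le1$.

Using (12), $\|\Pi g\|\le\|g\|\le\nu^{-1/2}$, Cauchy–Schwarz and (15), we obtain

$$|g(0)|\,\|u_0\|\le\nu^{-1/2}+\frac A{2J}\sum_{z\in\mathcal I}|D_z|+|\mathcal Z|\,Un^{-0.3}\le C\nu^{-1/2}.$$

By (3), $P(0)\le C/\|u_0\|$. Hence, for some $c_d>0$,

$$f_1(0)\ge2c_dA\,P(0)\qquad\text{on }\mathcal G. \tag{18}$$

**An indistinguishable alternative.** Draw independent $\vartheta_z\sim\mathcal N(0,\sigma^2/N_0)$ for $z\in\mathcal I$, and set

$$f_\vartheta=f_1-\sum_{z\in\mathcal I}\vartheta_zu_z .$$

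At $z\in\mathcal I$, this function has value $-\vartheta_z$ and slope $\kappa_z$. It agrees with $f_1$ at the other nodes, including $0$. Its norm is at most $\varepsilon A/2+U\sum_z|\vartheta_z|$. Thus $\|f_\vartheta\|\le\varepsilon A$ with probability $1-o(1)$, and $\mathbb E\|f_\vartheta\|^4\le n^{o(1)}$. Let $\mathbb P_1$ be the resulting mixture law.

Compare $\mathbb P_1$ with the linearized model $\mathbb Q$ in which $Y_{z,s}=\eta_{z,s}-\vartheta_z+\xi_{z,s}$ for $z\in\mathcal I$. In this model, (16) gives

$$\eta_{z,s}=\frac{\sum_{s'<s}(\vartheta_z-\xi_{z,s'})}{N_0+s-1}.$$

This is the posterior mean of $\vartheta_z$, and the posterior variance is $\sigma^2/(N_0+s-1)$. Given the earlier data, $Y_{z,s}$ is therefore a centered Gaussian with variance $\sigma^2(1+1/(N_0+s-1))$. For the laws of the data, the chain rule yields

$$D_{\mathrm{KL}}(\mathbb Q\|\mathbb P_0)\le\frac J4\sum_{s\ge1}(N_0+s-1)^{-2}=o(1).$$

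Under $\mathbb Q$, each $\eta_{z,s}$ is a centered Gaussian with variance at most $\sigma^2/N_0$. The Taylor bound (17) holds for every RKHS function and every displacement. Apply it to $f_\vartheta$ and use the chain rule conditionally on $\vartheta$. With Cauchy–Schwarz, this gives

$$D_{\mathrm{KL}}(\mathbb Q\|\mathbb P_1)\le\frac1{2\sigma^2}\sum_{z,s}\mathbb E_{\mathbb Q}\Big[\|f_\vartheta\|^2\Big(\frac{\eta_{z,s}}{\kappa_z}\Big)^4\Big]\le n^{1+0.08-4/3+o(1)}=o(1).$$

Pinsker's inequality now shows that $\mathrm{TV}(\mathbb P_0,\mathbb P_1)=o(1)$.

**Testing.** Let $E=\{\widehat T\ge f_1(0)/2\}$. Then

$$\mathbb P_0(\mathcal G\cap E)+\mathbb P_1(\mathcal G\setminus E)\ge1-o(1).$$

On either event, under the corresponding hypothesis, the error is at least $f_1(0)/2$. By (18), this is at least $c_dAP(0)$. One of the two probabilities is at least $1/2-o(1)$. If it is the first, take $f=0$. Otherwise discard the values of $\vartheta$ with $\|f_\vartheta\|>\varepsilon A$, and choose a remaining value by averaging. This proves (14). □

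**Remark on optimality.** Suppose that an estimator and a deterministic number $\beta'$ guarantee

$$|\widehat T-f(t)|\le\big(C_0\|f\|+\sigma\beta'/\sqrt\nu\big)P(t)$$

with probability at least $2/3$, for every $f$ and every rule with at most $n$ observations. Here $C_0>0$ is any fixed constant. Taking $\varepsilon=\min\{1,c_d/(2C_0)\}$ in Theorem 4.4 forces $\beta'\ge c(d,C_0)\sqrt\Gamma$ for large $n$. The multiplier in Theorem 4.2 therefore has the optimal order, uniformly over prescribed length scales $0<\ell\le\log n$.

Taking instead $\varepsilon=(\log n)^{-d-1}$ makes $\varepsilon A\to0$. On any fixed RKHS ball, every estimator then needs a multiplier of order at least

$$\frac{(\log n)^{(d+1)/2}}{(\log\log n)^{d/2}}.$$

For fixed $\ell$, this is the order of $\sqrt{\gamma_n}$. This settles the RBF case of the question of Hu & Simchi-Levi (2026).

**Remark on finite videos.** Apply Theorem 4.4 to the GPR mean with $t=0$ and $\varepsilon=\min\{1,c_d/2\}$. The error from $f$ is at most $\varepsilon AP$, so $|\sum_iw_i\xi_i|\ge c_dAP/2$ with probability at least $2/5$.

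For that fixed $f$, the inputs are predictable functions of the residuals alone. They therefore form an admissible design under any utility vector. Round each input to the nearest unused frame of an equispaced grid. For fixed $n$, both $\mathbf w$ and $P$ are continuous in the inputs. On every sufficiently fine grid, the inequality thus persists with constant $c_d/4$ and probability at least $1/3$. No frame is revisited, so (6) is sharp for both fits.

## 5 CONCLUSION

We identified the optimal order of the noise multiplier for RBF regression under adaptive sampling. It follows the square root of the information gain until the domain spans about $\sqrt{\log n}$ length scales. Beyond that point it stays at order $(\log n)^{(d+1)/2}$. For video, this gives reconstruction and distribution guarantees whose multiplier is $O(\log n)$ regardless of duration.

## APPENDIX

### A FAILURE CASE OF THE CACHED FIT

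Inequality (7) is false for the cached fit if $V$ is omitted. Take $K=\alpha=\ell=\nu=1$, utilities $s_j^\star=k(t_j,0)$, no bias and Gaussian residuals. Observe $n$ frames once each. Then revisit, once, exactly those whose residual was negative. The cached mean residuals are independent and have expectation $\sigma/\sqrt{8\pi}$.

As the frame positions approach $0$, each weight tends to $1/(n+1)$, and so does $P^2$. For sufficiently close frames, the reconstruction error therefore converges in probability to $\sigma/\sqrt{8\pi}$ as $n\to\infty$. All terms of (7) other than $V$ tend to zero. The pooled fit avoids this failure, and it amounts to replacing the nugget at each cached frame by $\nu/N_i$.

### B LIMITATIONS

First, the constants are not optimized, and the earlier bounds may be numerically smaller at small budgets. They can be combined with ours by splitting $\delta$.

Second, sharpness concerns the noise multiplier at constant confidence, in the worst case over adaptive rules. We do not claim that QSTAR's own sampler attains this worst case, or that the bias and misspecification terms are optimal.

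Third, an estimator might be required to work only on one fixed RKHS ball. For this weaker requirement our bounds match at every fixed $\ell$. When $\ell$ shrinks with $n$, they may differ by a factor of up to $(\log\log n)^{d/2}$.
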